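# The computational cost of online principal curves in the plane

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous déterminons le temps de calcul nécessaire pour apprendre une courbe principale à partir d'un flux borné de données planes, lorsque chaque prédiction doit respecter la même borne de longueur que les courbes de référence. Pour $T^{-1/2}\le\varepsilon\le1/2$, un regret $O(\varepsilon T)$ s'obtient en temps $\mathrm{poly}(T)\exp(\tilde O(\varepsilon^{-1/5}))$. L'exposant $1/5$ est optimal sous une hypothèse de difficulté de 3-SAT.

**Mots-clés.** Complexité algorithmique, Courbes principales, Regret, Séparateurs planaires.

**Abstract.** We determine how much computation is needed to learn a principal curve from a bounded stream of planar data, when every prediction must obey the same length bound as the curves it is compared with. For $T^{-1/2}\le\varepsilon\le1/2$, we obtain regret $O(\varepsilon T)$ in time $\mathrm{poly}(T)\exp(\tilde O(\varepsilon^{-1/5}))$. The exponent $1/5$ is optimal, assuming that 3-SAT formulas of size $s$ cannot be decided in randomized time $\exp(O(s^{1-\delta}))$ for any $\delta>0$. Under this assumption, polynomial time gives regret $T/(\log T)^c$ for every $c<5$ and for no $c>5$, and the optimal regret $\sqrt T$ costs time $\exp(T^{1/10+o(1)})$. The same exponent governs the batch problem.

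**Keywords.** Computational complexity, Planar separators, Principal curves, Regret.

## 1 Introduction

A principal curve summarizes a cloud of points by a curve, as the first principal component summarizes it by a line. The notion is due to Hastie and Stuetzle [1]. We use the variant of Kégl, Krzyżak, Linder and Zeger [2], which minimizes the mean squared distance to the data among curves of length at most $L$. They proved that a minimizer exists and that empirical minimization over polygonal lines has excess risk $O(n^{-1/3})$. Biau and Fischer [3] studied the choice of the parameters.

Li, Guedj and Loustau [4] moved the problem to arbitrary data streams. They sample polygonal lines from a Gibbs quasi-posterior and bound the regret against lattice lines with $k$ segments by a term of order $\sqrt{kT}$. They leave the sampling itself as a challenge, to be approached by MCMC. The sequel [5] turns to a greedy local search. In the batch setting too, the methods in use are local [2, 6], and the survey [7] reports that attempts to compute the global optimum have failed. Exhaustive search over the polygonal lines of [2] reaches accuracy $\varepsilon$ in time $\exp(\tilde O(1/\varepsilon))$. We know of no published improvement on this exponent, and of no published lower bound.

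This paper finds the right exponent in the plane. There are three steps.

1. **A batch algorithm.** We cut the curve recursively along separators and simplify it only near each cut. A curve of unit length meets $O(w^2)$ cells of side $w^{-2}$. A separator made of $O(w)$ cells typically carries a fraction $1/w$ of the data. Simplifying the curve there costs $w^{-4}\cdot w^{-1}$ and needs no extra length. This is the source of the exponent $1/5$.
2. **An online conversion.** Squared distance functions of planar sets lie in a fixed ball of a Hilbert space. Hence any batch solver yields a learner, at an additional regret of $O(\sqrt T)$.
3. **A matching lower bound.** We reduce from the travelling salesman problem on a grid. A direct reduction loses too much, because a curve can save length by cutting its corners. We replace each city by a small measure that costs the same however it is traversed.

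Several ingredients come from earlier work. Recursion on Voronoi separators is due to Marx and Pilipczuk [8]. Bai, Fomin and Xu [9] use separators with costs, and describe subsets of the data by triangles, for exact planar $k$-means. Our reconnection step adapts Arora's patching [10]. The online conversion follows the oracle methods of [11, 12]. The lower bound starts from the instances of Kisfaludi-Bak, Nederlof and Węgrzycki [13].

## 2 Notation

Fix rational numbers $R,L>0$, and let $\mathbf B(R)$ be the closed disc of radius $R$ about the origin. Constants may depend on $R$ and $L$, except in Lemmas 2 and 5, where they are absolute. The notation $\tilde O$ hides powers of $\log(1/\varepsilon)$.

The length of a curve $\mathbf f$ is $\mathcal L(\mathbf f)$, and $\mathcal F_L$ is the set of all curves of length at most $L$. For a curve or compact set $F$ and a measure $\nu$, put
$$\ell(F,x)=\min_{y\in F}|x-y|^2,\qquad \ell(F,\nu)=\int\ell(F,x)\,d\nu(x).$$
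Projection onto $\mathbf B(R)$ increases neither the length of a curve nor its loss on that disc. Comparators may therefore be taken inside the disc. A *polygonal line* is a finite sequence of consecutive segments, which may cross or have length zero.

A *learner* knows $T$. At each time $t$ it outputs a polygonal line $\hat{\mathbf f}_t\in\mathcal F_L$, possibly at random, and then observes $x_t\in\mathbf B(R)$. Its regret is
$$\mathcal R_T=\sup_{x_1,\dots,x_T}\Big\{\sum_{t=1}^T\mathbb E\,\ell(\hat{\mathbf f}_t,x_t)-\inf_{\mathbf f\in\mathcal F_L}\sum_{t=1}^T\ell(\mathbf f,x_t)\Big\}.$$
Its running time is the total number of bit operations in the $T$ rounds.

An *$\varepsilon$-solver* receives a finitely supported probability measure $\nu$ on $\mathbf B(R)$, with rational atoms and weights. It returns a polygonal line $\mathbf g\in\mathcal F_L$ such that
$$\ell(\mathbf g,\nu)\le\inf_{\mathbf f\in\mathcal F_L}\ell(\mathbf f,\nu)+\varepsilon .$$

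Let $G$ be the set of points of $\mathbf B(R)$ in the lattice of mesh $R\,2^{-\lceil\log_2T\rceil}$. Let $\bar x\in G$ be obtained by rounding the coordinates of $x$ towards zero. Our learner uses the feature map $\phi$ of Lemma 3 and the solver of Theorem 1(i).

---

**Algorithm 1.** Online principal curves from a batch solver

1. **Input parameters:** $T$ and $\varepsilon$. Set $A=C\sqrt T$ with $C$ a large constant, $I=\lceil2A^2\varepsilon^{-2}\log|G|\rceil$ and $\eta=A^{-1}\sqrt{2\log|G|/I}$.
2. **Initialization:** $\theta=0$.
3. **For** $t=1,\dots,T$:
   - (a) Let $\nu_1$ be uniform on $G$.
   - (b) For $i=1,\dots,I$, let $\mathbf g_i$ be the output of the $\varepsilon$-solver on $\nu_i$, and put $\Delta_i(x)=\ell(\mathbf g_i,x)-\langle\theta,\phi(x)\rangle$. If $\int\Delta_i\,d\nu_i>2\varepsilon$, add $\varepsilon\int\phi\,d\nu_i$ to $\theta$ and return to (a). Otherwise set $\nu_{i+1}\propto e^{\eta\Delta_i}\nu_i$.
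   - (c) Draw $\hat{\mathbf f}_t$ uniformly from $\mathbf g_1,\dots,\mathbf g_I$.
   - (d) Observe $x_t$ and subtract $\phi(\bar x_t)/\sqrt T$ from $\theta$.
4. **End for**

---

## 3 Regret bound and running time of the algorithm

The first two results are unconditional.

**Theorem 1.** *In the plane, let $0<\varepsilon\le1/2$.*

*(i) There is a deterministic $\varepsilon$-solver whose running time is $\exp\big(O(\varepsilon^{-1/5}\log^3(1/\varepsilon))\big)$ times a polynomial in the input size.*

*(ii) If $\varepsilon\ge T^{-1/2}$, Algorithm 1 has regret $\mathcal R_T=O(\varepsilon T)$ and runs in time $\mathrm{poly}(T)\exp\big(O(\varepsilon^{-1/5}\log^3(1/\varepsilon))\big)$.*

**Theorem 2.** *Satisfiability of a 3-CNF formula with $s$ clauses can be decided in polynomial time with calls to a planar $\varepsilon$-solver, where*
$$1/\varepsilon\le s^5(\log s)^{O(1)}.$$
*With a solver for the same problem in a fixed dimension $d\ge3$, the exponent $5$ can be replaced by $(2d+2)/(d-1)$.*

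To turn this reduction into a lower bound, we use the following assumption.

**Assumption S.** For no $\delta>0$ does a bounded-error randomized algorithm decide 3-SAT on $s$ clauses in time $\exp(O(s^{1-\delta}))$.

This is weaker than the randomized Exponential Time Hypothesis. A refutation of that hypothesis was announced in 2026. The running time reported for it in [9, Section 1.2] is compatible with Assumption S.

**Corollary.** *Consider planar data, and let $0<a\le1/2$.*

1. *Regret $O(T^{1-a})$ is attainable in time $\exp(T^{a/5+o(1)})$. Under Assumption S, it is not attainable in time $\exp(O(T^b))$ for any $b<a/5$.*
2. *Regret $O\big(T(\log\log T)^{15}/(\log T)^5\big)$ is attainable in polynomial time. Under Assumption S, regret $O(T/(\log T)^c)$ is not attainable in polynomial time for any $c>5$.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner has regret $O(T^{1-a})$.*

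*The same statements hold for the worst-case expected excess risk of an estimator in $\mathcal F_L$ built from $T$ i.i.d. observations, with all rates divided by $T$. Whatever its running time, every learner has $\mathcal R_T=\Omega(\sqrt T)$.*

The range $a\le1/2$ thus covers every attainable polynomial rate. For example, under Assumption S the rate $n^{-1/3}$ of [2] costs time $\exp(n^{1/15+o(1)})$. The regret bound does not depend on the number of segments of the comparator.

The lower bounds apply to every implementation. Suppose the lattice of [4] is refined with $T$, so that the quasi-posterior has regret $O(T^{1-a})$ against $\mathcal F_L$. Then it cannot be sampled in polynomial time, by MCMC or otherwise, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Under Assumption S, Theorem 2 also shows that the exponent is at least $1/4$ in $\mathbb R^3$, so planarity is essential. We do not determine the exponent for $d\ge3$. We also make no claim that the constants in Theorem 1 are practical.

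## 4 Proofs

### 4.1 Splitting a curve

The first lemma is a Carathéodory-type rounding argument.

**Lemma 1.** *Let $\gamma$ be a planar polygonal line of length $a$, and let $\nu$ be a finitely supported measure of mass $\mu$. Choose a point $y(x)\in\gamma$ for each atom $x$. There is a line $\gamma'$ with at most three segments, with the same endpoints and length as $\gamma$, such that*
$$\ell(\gamma',\nu)\le\int|x-y(x)|^2d\nu+\mu a^2 .$$

*Proof.* Subdivide $\gamma$ so that each $y(x)$ is a vertex. Let $y_0,y_1,\dots$ be the vertices and $v_i=y_i-y_{i-1}$, discarding null steps. The polytope
$$\Big\{\alpha\ge0:\ \sum\alpha_iv_i=\sum v_i,\ \ \sum\alpha_i|v_i|=a\Big\}$$
contains $(1,\dots,1)$, and its extreme points have at most three nonzero coordinates. Take a random extreme point $\alpha$ with mean $(1,\dots,1)$.

The points $y_j'=y_0+\sum_{i\le j}\alpha_iv_i$ form a line of the required kind. Moreover $\mathbb Ey_j'=y_j$ and $|y_j'-y_0|\le a$. Hence $\mathbb E|x-y_j'|^2\le|x-y_j|^2+a^2$. Integrate, and choose a realization that is no worse than the mean. ∎

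We use the following theorem of Aleksandrov, Djidjev, Guo and Maheshwari [14]; see also [15].

**Separator theorem.** *In a planar graph with nonnegative vertex weights and vertex costs $c_v$, some vertex set of total cost $O\big((\sum_vc_v^2)^{1/2}\big)$ leaves, when removed, components that each have at most a third of the total weight.*

These components can be grouped into two classes, each with at most two thirds of the weight.

A *run* of segments of a given kind is a maximal block of consecutive segments of that kind.

**Lemma 2.** *Let $w\ge1$ be an integer and $\lambda>0$. Let $\mathbf f$ be a polygonal line in which some segments are marked. Suppose they form $q$ runs, with $1\le q\le w^2$, and have union $\Gamma$ and total length at most $\lambda$. Let $\nu$ be a measure of mass $\mu$ on a finite set $X$.*

*Then there are a line $\mathbf f'$, a labelling of its marked segments by $0,1,*$, with unions $\Gamma_0,\Gamma_1,\Gamma_*$, and a partition $X=X_0\cup X_1\cup X_*$, such that:*

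*(a) $\mathbf f'$ has the same endpoints as $\mathbf f$ and is no longer. Its unmarked runs are those of $\mathbf f$, permuted and possibly reversed. An unmarked run at an end of $\mathbf f$ stays in place, and a marked end stays marked.*

*(b) At most $C(q+w)$ segments have label $*$.*

*(c) Each of the labels $0$ and $1$ forms at most $q+Cw$ runs, of total length at most $3\lambda/4$.*

*(d) Some symmetric difference of at most $C(q+w)$ triangles contains $X_0$ and misses $X_1$.*

*(e) $\displaystyle\sum_{i\in\{0,1,*\}}\int_{X_i}\ell(\Gamma_i,x)\,d\nu\le\ell(\Gamma,\nu)+C\mu\lambda^2w^{-5}$.*

*Proof.* **Step 1: a planar graph of cells.** Put $k=w^2$ and $r=\lambda/k$. Cut each marked run of length at least $r/2$ into *pieces* whose lengths lie in $[r/2,r]$. A shorter run is a single piece. This can be done with at most $2k$ pieces.

Let $\mathcal Q$ be the set of closed cells of a square grid of side $r$ that meet $\Gamma$. Then $|\mathcal Q|=O(k)$. The *home* of a piece is a chosen cell $Q$ containing its first point. The piece lies in the concentric square $Q^+$ of side $3r$.

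Choose a finite set of *sites* in $\Gamma$ that contains a point of every cell of $\mathcal Q$ and a nearest point of $\Gamma$ to every $x\in X$. Fix a small generic vector $\xi$. Then each $x+\xi$ has a unique nearest site $y(x)$, and $|x-y(x)|^2=\ell(\Gamma,x)$. Attach $x$ to a piece containing $y(x)$.

Let $\mu_Q$ be the mass attached to the pieces with home $Q$. Let $t_Q$ be the least positive integer with $\mu t_Q^4\ge k\mu_Q$. Then
$$\sum_Qt_Q^4=O(k).\tag{1}$$

Take an open square $\Omega$ containing $X+\xi$ and all the cells. Let $V_y$ be the open Voronoi cell of the site $y$ within $\Omega$. Since every cell contains a site,
$$z\in\overline{V_y}\cap Q\ \text{ and }\ Q\in\mathcal Q\quad\Longrightarrow\quad|z-y|\le\sqrt2\,r.\tag{2}$$

Each component of $V_y\setminus\bigcup\mathcal Q$ shares a boundary segment with some cell of $\mathcal Q$, because $V_y$ is connected and meets the interior of a cell. Assign the component to one such cell. Let $Z_Q$ be the closure of the union of $Q$ and the components assigned to it.

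The polygonal regions $Z_Q$ tile $\overline\Omega$ and have connected interiors. Joining two cells when their regions share a segment therefore defines a planar graph. By (2), every point of $Z_Q$ belongs to some $\overline{V_y}$ with $y$ within $\sqrt2\,r$ of $Q$.

**Step 2: the separator.** The weight of $Q$ is the total length of the pieces with home $Q$. Its cost is the sum of $t_{Q'}^2$ over the cells $Q'\in\mathcal Q$ within distance $9r$ of $Q$. By (1), the squared costs sum to $O(k)$.

The separator theorem gives a partition $\mathcal Q=S\cup\mathcal Q_0\cup\mathcal Q_1$ with no edge between $\mathcal Q_0$ and $\mathcal Q_1$. Each of these two classes has weight at most $2\lambda/3$, and $S$ has cost $O(w)$.

Let $\mathcal N_j$ be the set of points within distance $jr$ of $\bigcup S$. Call a cell of $\mathcal Q$ *frozen* if it meets $\mathcal N_9$. Then
$$\sum_{Q\text{ frozen}}t_Q^2=O(w).\tag{3}$$
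Label a piece $i\in\{0,1\}$ if its home is not frozen and lies in $\mathcal Q_i$. Let $X_i$ be the set of data attached to such pieces, and let $X_*$ be the rest.

Call a cell of $\mathcal Q$ *far* if it misses $\mathcal N_6$. Define
$$W=\partial\Omega\cup\mathcal N_2\cup\bigcup_{y\in\mathcal N_2}\overline{V_y},\qquad E=\bigcup_{Q\text{ far}}\Big(Q\cup\bigcup_{y\in Q}V_y\Big).$$
These two sets are disjoint. Indeed, by (2) a far cell misses $\overline{V_y}$ for every site $y\in\mathcal N_2$. Also, every site nearest to a point of $\mathcal N_2$ lies in $\mathcal N_{4+\sqrt2}$, and hence outside the far cells.

For $Q\in S$, every point of $Z_Q$ is joined to the centre of $Q$ by two segments in $W$: go first to the site given by Step 1, then to the centre.

Put $Z=\bigcup_{Q\in\mathcal Q_0}Z_Q$. Its boundary consists of segments lying in $\partial\Omega$ or in regions $Z_Q$ with $Q\in S$. So $\partial Z\subset W$, and each component of $E$ lies either inside $Z$ or outside it.

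A piece whose home is not frozen misses $\mathcal N_8$, and so meets only far cells. This piece, its home, and the points $x+\xi$ for the data attached to it all lie in one component of $E$. We draw two conclusions:

- Two consecutive pieces never have the labels $0$ and $1$.
- $Z$ contains $X_0+\xi$ and misses $X_1+\xi$.

Finally, $E$ has $O(q+w)$ components. Indeed, each component of the union of the far cells meets a marked run. It either contains that whole run or touches a cell of $\mathcal Q$ that is not far. There are only $O(w)$ cells of the latter kind.

**Step 3: a short description of the cut.** The *anchors* are the centres of the cells of $S$ and one corner of $\Omega$. Each segment of $\partial Z$ has an anchor that can be reached from either end of the segment by at most two segments in $W$.

Split $\partial Z$ into closed walks. Between two consecutive segments, insert a trip to the anchor of the second segment and back. Modulo 2, this writes $\partial Z$ as a sum of *links*. A link is a path in $W$ between two anchors, with at most five segments.

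Fix a generic point $o$. For a link $\gamma$, let $\chi_\gamma$ be the sum modulo 2 of the indicators of the triangles spanned by $o$ and the segments of $\gamma$. The points of $(X_0\cup X_1)+\xi$ lie on no side of these triangles.

Consider a family of links in which every anchor occurs an even number of times as an endpoint. At the points just mentioned, $\sum\chi_\gamma$ is the winding parity of a closed chain in $W$. It is therefore constant on those lying in one component of $E$. For the family of all links, it equals the indicator of $Z$.

Choose one of these points in each component of $E$ that contains any. Associate with each link a vector over $\mathbb F_2$, which records its endpoint parities at the anchors and the values of $\chi_\gamma$ at the chosen points. These vectors have dimension $O(q+w)$. Hence some subfamily of $O(q+w)$ links has the same sum as the whole family. The triangles of this subfamily, translated by $-\xi$, prove (d).

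**Step 4: rebuilding in the frozen cells.** Let $Q$ be frozen and put $t=t_Q$. Call a piece with home $Q$ *tiny* if it is shorter than $r/(2t)$. A tiny piece is a whole marked run. Let $\Lambda_Q$ be the total length of the other pieces with home $Q$. For a large constant $C_0$, call $Q$ *sparse* if $\Lambda_Q\le C_0tr$, and *crowded* otherwise.

Cut every tiny piece, and every piece of a sparse cell, into as few parts as possible of length at most $r/t$. Replace each part using Lemma 1, and label the result $*$. By (3), there are $q+O(w)$ parts in all.

In a crowded cell, delete the pieces that are not tiny. Add a *comb*, labelled $*$. This is a closed line that covers $\partial Q^+$ and $t$ evenly spaced horizontal chords of $Q^+$. It has $O(t)$ segments and length $O(tr)$. For $y\in Q^+$ and any point $x$,
$$\ell(\text{comb},x)\le|x-y|^2+9r^2/t^2 .$$
If $x\notin Q^+$, this holds because $\partial Q^+$ is at least as close to $x$ as $y$ is. If $x\in Q^+$, the comb passes within $3r/t$ of $x$.

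The data of $X_0\cup X_1$ keep their nearest points. The total increase in loss is therefore at most
$$\sum_{Q\text{ frozen}}\frac{9\mu_Qr^2}{t_Q^2}\le\frac{9\mu r^2}{k}\sum_{Q\text{ frozen}}t_Q^2=O(\mu\lambda^2w^{-5}).$$
This proves (e).

**Step 5: reconnection.** Insert a null segment labelled $*$ at both ends of each original marked run. Insert a null segment labelled $0$ between any two consecutive deleted pieces. The deletions break the line into *strands*. Each end of a deleted piece is now the end of a strand, whose terminal segment has label $0$, $1$ or $*$.

Within a strand, the labels $0$ and $1$ are never consecutive. A piece labelled $*$ that adjoins another piece has length at least $r/2$ and belongs to a sparse cell. There are $O(w)$ such pieces. Consequently:

- The strands contain at most $2q+O(w)$ changes between $*$ and $\{0,1\}$.
- At most $2q+O(w)$ strand ends have label $*$.

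Form a multigraph whose edges are the strands, treating their ends as distinct vertices. For each crowded cell $Q$, add a *hub* at a corner of $Q^+$, with the comb as a loop.

Suppose $n$ pieces were deleted in $Q$. For each label, add a path with that label from the hub through the corresponding strand ends at these pieces. Sweeping $Q^+$ in $\lceil\sqrt n\rceil$ strips gives such a path of length $O(r\sqrt n)$. Double every second edge, leaving the edge farthest along the path single. Each of these strand ends then receives an odd number of new edges. The hub has even degree, because there are $2n$ such ends in total.

Since $n\le2t\Lambda_Q/r$ and $\Lambda_Q>C_0tr$, the length added for $Q$, including its comb, is
$$O(r\sqrt n+tr)=O(\Lambda_Q/\sqrt{C_0}).$$
For large $C_0$, this is at most $\Lambda_Q/12$.

The multigraph is connected, and its only odd vertices are the two ends of $\mathbf f$. Take an Euler trail between them. Its labels change only inside strands or at hubs.

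At a given hub, the trail consists of an initial part, some closed excursions, and a final part. Group the excursions by the unordered pair of labels at their two ends, and alternate their orientations within each group. This leaves at most seven label changes at that hub and does not alter the label changes elsewhere. Do this at each of the $O(w)$ hubs, and call the result $\mathbf f'$.

The total length has not increased, and every unmarked run lies within a strand. This gives (a). The counts above give (b) and the number of runs in (c). Each of the labels $0,1$ has length at most $2\lambda/3+\lambda/12=3\lambda/4$, which completes (c). ∎

### 4.2 Proof of Theorem 1(i)

It suffices to obtain excess loss $O(\varepsilon)$ for small $\varepsilon$. Round the data to a lattice of mesh $\varepsilon$, so that their support $X$ has $O(\varepsilon^{-2})$ points. Put
$$w=\lceil\varepsilon^{-1/5}\rceil,\qquad h=\lceil\log_{4/3}w^{5/2}\rceil,\qquad K=\lceil Cwh\rceil .$$

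**Plans.** A *plan* consists of a polygonal line, a binary tree of depth $h$, an assignment of each segment to a node that *owns* it, and a set $H_v$ for each internal node $v$. The *runs of $v$* are the runs of segments owned by $v$ or its descendants. We require that:

- each node owns at most $K$ segments and has at most $K$ runs;
- each $H_v$ is a symmetric difference of at most $K$ intersections of three half-planes.

A data point descends the tree, moving from $v$ to child $0$ if it belongs to $H_v$ and to child $1$ otherwise. Its *charge* is its squared distance to the segments owned by the nodes of this branch. The charge is at least its loss for the whole line.

**A good plan exists.** Start from an optimal curve in $\mathbf B(R)$. Replace it by the polygonal line through the nearest points to the data, in their order along the curve. Give the whole line and all the data to the root.

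At a node $v$ of depth $j<h$, mark its current segments and apply Lemma 2 with $\lambda=(3/4)^jL$. The node keeps $\Gamma_*$ and $X_*$, and passes $\Gamma_i$ and $X_i$ to child $i$. Part (d) supplies $H_v$. Nodes that receive no segments need no treatment.

By (a), this operation does not change the number of runs of $v$ or of any other existing node. By (c), every node has at most $1+O(wh)$ runs, which is at most $w^2$ for small $\varepsilon$. At each leaf, apply Lemma 1 to each run. These runs have length at most $Lw^{-5/2}$.

The data sets at any one depth are disjoint. By (e), the mean charge thus exceeds the optimal loss by at most
$$CL^2w^{-5}\sum_{j\ge0}(9/16)^j+L^2w^{-5}=O(\varepsilon).$$

The line has length at most $L$ and at most $2^{h+1}K=\mathrm{poly}(w)$ segments. Round its vertices to a lattice of mesh $\delta=\varepsilon/(2^{h+1}K)$. Define the *nominal length* of a segment as its length rounded up to a multiple of $\delta$. We obtain a plan with nominal length at most $L+3\varepsilon$ and mean charge within $O(\varepsilon)$ of the optimum. Its vertices belong to a known set of $\mathrm{poly}(1/\varepsilon)$ lattice points.

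**Finding a plan.** We use a recursive procedure. A call receives a depth, the data reaching the node, the segments owned by its ancestors, the endpoints of its runs, and a budget of nominal length. It tries every choice of:

- a decomposition of these runs into at most $K$ owned segments and at most $K$ runs for each child, where the children's runs are specified only by their endpoints;
- the set $H_v\cap X$;
- a division of the remaining budget between the children.

For each choice, it calls itself on both children, and it keeps the smallest total charge. The two calls are independent, since no point is charged to segments of both subtrees. At depth $h$, only owned segments are allowed and the charge is computed directly. At the root we try all pairs of endpoints.

Half-planes cut out $O(|X|^2)$ subsets of $X$, which can be listed in polynomial time. Each call therefore has $\varepsilon^{-O(K)}$ choices, and the total number of calls is
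$$\varepsilon^{-O(Kh)}=\exp\big(O(w\log^3w)\big).$$
The plan found is at least as good as the one constructed above. Finally, scale its line by the factor $L/(L+3\varepsilon)$. The result lies in $\mathcal F_L$, and its loss changes by $O(\varepsilon)$. ∎

All outputs of this solver lie in a disc whose radius depends only on $R$ and $L$.

### 4.3 Proof of Theorem 1(ii)

**Lemma 3.** *There are a constant $B$, depending only on $R$, and a rational map $\phi$ on $G$, computable in time $\mathrm{poly}(T)$ and satisfying $|\phi|\le1$, with the following property. For every nonempty compact $F\subset\mathbf B(R)$, there is $\theta_F$ with $|\theta_F|\le B$ and*
$$\ell(F,x)=\langle\theta_F,\phi(x)\rangle\qquad\text{for all }x\in G.$$

*Proof.* We use the classical hierarchical basis. At level $j$, divide $[-R,R]^2$ into $4^j$ squares and cut each along its rising diagonal. For a vertex $v$ that first appears at level $j$, let $\psi_v$ be its piecewise affine hat function at that level. Use all levels up to that of the lattice of $G$.

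On $G$, the function $g=\ell(F,\cdot)$ equals $\sum_va_v\psi_v$. At level $0$ we have $a_v=g(v)$. At later levels, $v$ is the midpoint of an edge $[p,p']$ of the previous level, and
$$a_v=g(v)-\tfrac12\big(g(p)+g(p')\big).$$

The function $g$ is Lipschitz on the square, and $g(x)-|x|^2$ is concave, being an infimum of affine functions. Its derivative along any line thus has total variation $O(1)$ in the square. The coefficient $|a_v|$ is at most $|p-p'|$ times the variation on $[p,p']$.

So the level-$j$ coefficients on any one line of the triangulation have absolute sum $O(2^{-j})$. There are $O(2^j)$ such lines. Hence the squares of all level-$j$ coefficients sum to $O(2^{-j})$. Also, the squares of the level-$j$ hat functions sum to at most $1$ at every point.

For $v$ of level $j$, set $\phi_v=\psi_v/(2j+2)$ and $(\theta_F)_v=(2j+2)a_v$. Both required norm bounds follow. ∎

Fix a comparator $\mathbf f\in\mathcal F_L$ inside $\mathbf B(R)$. Suppose that step (b) of the algorithm corrects $\theta$, and put $z=\int\phi\,d\nu_i$. By the guarantee of the solver,
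$$\langle\theta_{\mathbf f}-\theta,z\rangle\ge\ell(\mathbf g_i,\nu_i)-\varepsilon-\langle\theta,z\rangle>\varepsilon .$$
The correction therefore decreases $|\theta-\theta_{\mathbf f}|^2$ by at least $\varepsilon^2$.

Step (d) moves $\theta$ by at most $T^{-1/2}$, so $|\theta-\theta_{\mathbf f}|\le B+\sqrt T$ throughout. It follows that $|\Delta_i|\le A$, and that each round makes $O(T/\varepsilon^2)$ corrections. The algorithm thus makes $\mathrm{poly}(T)$ calls to the solver.

Let $\theta_t$ be the value of $\theta$ at step (c) of round $t$. The last pass through (b) made no correction. The standard bound for exponential weights [16, Theorem 2.2] gives
$$\max_{x\in G}\frac1I\sum_{i=1}^I\Delta_i(x)\le\frac1I\sum_{i=1}^I\int\Delta_i\,d\nu_i+A\sqrt{\frac{2\log|G|}{I}}\le3\varepsilon .$$
Hence $\mathbb E\,\ell(\hat{\mathbf f}_t,\bar x_t)\le\langle\theta_t,\phi(\bar x_t)\rangle+3\varepsilon$.

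Corrections only bring $\theta$ closer to $\theta_{\mathbf f}$. Writing $\theta_{T+1}$ for the final value, we therefore have
$$\langle\theta_t-\theta_{\mathbf f},\phi(\bar x_t)\rangle\le\frac{\sqrt T}{2}\big(|\theta_t-\theta_{\mathbf f}|^2-|\theta_{t+1}-\theta_{\mathbf f}|^2\big)+\frac1{2\sqrt T}.$$
Sum over $t$ and use $|x_t-\bar x_t|=O(1/T)$. This gives
$$\mathcal R_T\le3\varepsilon T+\tfrac12(B^2+1)\sqrt T+O(1)=O(\varepsilon T).$$

For finite precision, take $\varepsilon$ dyadic and replace $\sqrt T$ by its ceiling. In the solver call, the test and the correction, use an approximation of $\nu_i$ within $\varepsilon/A$ in total variation, with a fixed denominator of size $\mathrm{poly}(T)$. The correction argument is unchanged, and the term $3\varepsilon$ becomes $O(\varepsilon)$. ∎

### 4.4 Proof of Theorem 2

We use two published reductions. Neither depends on a complexity assumption.

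**Quasi-linear PCP** ([17, 18], combined with the reduction to bounded occurrences of [19]). A 3-CNF formula with $s$ clauses can be transformed in polynomial time into one with $m\le s(\log s)^{O(1)}$ clauses, each of at most three literals, in which each variable occurs at most three times. Satisfiability is preserved. In the unsatisfiable case, every assignment violates a fixed positive fraction of the clauses.

**Grid tours** ([13, Section 6.1], which analyses the construction of [20]). For fixed $d\ge2$, such a formula yields in polynomial time a set $P\subset\mathbb Z^d$ with $|P|=O(m^{d/(d-1)})$. In the satisfiable case, $P$ has a closed tour of length $|P|$. In the other case, every closed tour has length at least $|P|+cm$, for a constant $c>0$.

Instances of bounded size are solved directly. Our curves need not be closed, so we first pass to open walks. A *walk* in a set is a sequence of its points in which consecutive points differ.

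**Lemma 4.** *Fix $d\ge2$ and $K_0$. From the formula one can compute in polynomial time at most $2d-2$ sets $P'\subset\mathbb Z^d$, each with $N=O(m^{d/(d-1)})$ points and diameter at most $N/K_0$. If the formula is satisfiable, one of them has a Hamiltonian path of unit steps. Otherwise, for each of them, every walk through all its points has length at least $N-1+cm$, for a constant $c>0$.*

*Proof.* Put $n=|P|$. We may assume that $P$ is connected by unit steps, since otherwise the formula is unsatisfiable. Call the last coordinate the height, and let $p$ be a highest point of $P$. A closed tour of unit steps has a horizontal edge $pp'$ at $p$. We build one set $P'$ for each possible $p'$.

Take three copies of $P$, translated by $0$, $4n(p-p')$ and $8n(p-p')$. Above each copy of $p$ and of $p'$, add a vertical column of $n$ points. At the height of the column tops, join the $p$-column of each of the first two copies to the $p'$-column of the next. Continue the last column by a zigzag of $O(n)$ points above this height, long enough to ensure the diameter bound. A tour of unit steps through $pp'$ gives a Hamiltonian path of unit steps in $P'$.

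Conversely, consider a walk through $P'$ of length $N-1+e$. It has at most $e$ repeated visits. Its non-unit steps have length at least $\sqrt2$, so their total length is $O(e)$.

One copy of $P$ contains neither end of the walk. The steps inside this copy have total length at most $n+e$. A unit step entering or leaving it must use $p$ or $p'$. Hence all the steps entering or leaving it have total length $O(e+1)$.

For $a$ in this copy and $b\in P'$ outside it, the construction gives $|a-p|\le2|a-b|$. Joining every entry and exit point to $p$ thus produces a closed tour of $P$ of length $n+O(e+1)$. In the unsatisfiable case, this forces $e=\Omega(m)$. ∎

**Dimension $d\ge3$.** Take $K_0$ large, put the uniform measure on $P'$, and allow length $N-1$. In the satisfiable case, the optimal loss is zero for one of the sets.

Otherwise, take any admissible curve and order the points by the positions of their projections on it. The resulting walk has length at most $N-1+2\sum_x\ell(\mathbf f,x)^{1/2}$. So the mean loss is $\Omega(m^2/N^2)$.

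After rescaling to length $L$, the data fit in the ball of radius $R$. The gap becomes $\Omega(m^2/N^4)=\Omega(m^{-(2d+2)/(d-1)})$, as claimed.

**The plane.** Let $\mathcal U=\{\pm e_1,\pm e_2\}$, and let $J\ge2$ be an integer. A *city* is the measure $\sigma$ with the following atoms:

- mass $\kappa$ at the origin;
- mass $\beta\in[0,\beta_0]$ at each of the four *light* points $(\pm\frac1{10},\pm\frac1{10})$;
- mass $M=C_1J^2$ at each point $(1+\rho j/J)u$, for $u\in\mathcal U$ and $0\le j\le J$.

The last atoms, for a given $u$, form the *port* $u$. For distinct $u,v\in\mathcal U$, define
$$\Phi(u,v)=\min_\gamma\big\{\mathcal L(\gamma)+\ell(\gamma,\sigma)-\langle u,\gamma(0)\rangle-\langle v,\gamma(1)\rangle\big\},$$
where $\gamma$ ranges over curves from $[0,1]$ to $\mathbf B(2)$. These values are bounded uniformly in $J$. By symmetry there are only two of them: $\Phi_\parallel$ when $v=-u$, and $\Phi_\perp$ when $v\perp u$.

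**Lemma 5.** *The constants $\beta_0,\kappa,\rho,C_1$ can be chosen so that, for all $J\ge2$:*

*(a) $\Phi_\perp<\Phi_\parallel$ when $\beta=0$, and $\Phi_\perp>\Phi_\parallel$ when $\beta=\beta_0$;*

*(b) for every $\beta\in[0,\beta_0]$ and $u\ne v$, some minimizer starts within $J^{-J}$ of the line $\mathbb Ru$ and ends within $J^{-J}$ of the line $\mathbb Rv$.*

*Proof.* We may take a minimizer to be the polygonal line through nearest points $y(x)$ to the atoms, in their order of passage. Thus $\Phi(u,v)$ is a minimum, over the orders of the atoms, of convex problems in the $y(x)$. An atom of mass $\mu>0$ satisfies $|x-y(x)|\le1/\mu$, because the length and endpoint terms together are 2-Lipschitz in each vertex.

First consider the *rigid problem*, which has no loss term and requires the curve to pass through $0$ and the four points of $\mathcal U$. Any order of these five points has at most two steps of length $1$, and its other steps have length at least $\sqrt2$. The endpoint terms subtract at most $2$. The value of the rigid problem is therefore $2\sqrt2$.

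Its minimizers are the following *model lines*, possibly prolonged outwards along $u$ and $v$:

- if $v=-u$, the lines $(u,u',0,-u',-u)$ with $u'\perp u$;
- if $v\perp u$, the lines $(u,0,-v,-u,v)$, $(u,-v,0,-u,v)$ and $(u,-v,-u,0,v)$.

All of them are simple. Those of the first kind pass straight through the origin. Those of the second kind turn there by a right angle.

*(a)* Let $\Psi$ denote the value obtained when the ports are replaced by the requirement to pass through the four points of $\mathcal U$. Adding short detours shows that $|\Phi-\Psi|=O(\rho+1/M)$. In the same way, requiring passage through the origin changes $\Psi$ by at most $2/\kappa$.

Suppose first that passage through the origin is required, and let $\beta\to0$. The squared distances of the four light points to a model line sum to $4/100$ for the first kind and to $5/100$ for the second. By compactness, minimizers approach those of the rigid problem. Hence
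$$\Psi_\parallel\le2\sqrt2+\frac{4\beta}{100},\qquad\Psi_\perp\ge2\sqrt2+\Big(\frac5{100}-o(1)\Big)\beta .$$
Fix a small $\beta_0$ at which $\Psi_\perp>\Psi_\parallel$. This inequality persists for all large finite $\kappa$.

Now let $\beta=0$, with $\kappa$ large and finite. Only the model orders can be optimal. Moving the middle vertex of $(u',0,-u')$ cannot shorten that line, so $\Psi_\parallel=2\sqrt2$. Moving a right-angle corner inwards saves length to first order and costs loss only to second order, so $\Psi_\perp<2\sqrt2$.

Having fixed $\kappa$, choose $\rho$ and $1/C_1$ small enough to preserve both strict inequalities for $\Phi$.

*(b)* Let $\beta_0,1/\kappa,\rho,1/M$ tend to zero. Along subsequences, the minimizing polygonal lines converge in arc-length parametrization to model lines. There is no prolongation, since all their vertices lie in $\mathbf B(1+o(1))$.

The limits are simple, and the vertices of the light points stay near the origin. So, for small enough parameters, the first $J+1$ vertices are exactly those of port $u$. The next vertex $z$ satisfies $\langle z,u\rangle<1$.

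We claim that the port is visited from the outside in. Moving its vertices to their atoms raises the cost by at most $2(J+1)/M$. With the vertices at the atoms, every other order costs at least $\rho/J$ more than the decreasing one. Indeed, such an order makes outward steps of total length at least $\rho/J$, and at least the distance from $u$ to its last atom. Moreover, $u$ is the atom of the port closest to $z$. For large $C_1$ we have $2(J+1)/M<\rho/J$, which proves the claim.

Let $\tau_j$ be the coordinate orthogonal to $u$ of the vertex of atom $j$. Consecutive vertices of the port are at distance at least $\rho/(2J)$. Stationarity in $\tau_j$ gives, for $1\le j\le J$,
$$2M|\tau_j|\le\frac{2J}{\rho}\big(|\tau_j-\tau_{j-1}|+|\tau_j-\tau_{j+1}|\big),$$
where the last term is absent for $j=J$. If $C_1\ge4/\rho$, it follows that
$$\max_{i\ge j}|\tau_i|\le\frac1J\max_{i\ge j-1}|\tau_i| .$$
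Hence $|\tau_J|\le J^{-J}$. The same argument applies to port $v$. ∎

**Tuning the city.** Take a set $P'\subset\mathbb Z^2$ from Lemma 4, so that $N=O(m^2)$. Let $J\ge2$ be the least integer with $J^J\ge N$.

The $4J+9$ atoms have $N^{O(1)}$ orders, and each order gives a convex problem. So $\Phi_\parallel$ and $\Phi_\perp$ can be computed to within $1/N$ in polynomial time. Both are Lipschitz in $\beta$, uniformly in $J$. By Lemma 5(a), scanning $\beta$ in steps of $\beta_0/N$ finds a value at which both equal a computed number $\Phi$, up to $O(1/N)$.

Let $\nu$ be the sum of the translates of $\sigma$ by $Dp$, for $p\in P'$, where $D$ is a large constant. Put
$$\mathcal J(\mathbf f)=\mathcal L(\mathbf f)+\ell(\mathbf f,\nu),\qquad\Theta=D(N-1)+N\Phi .$$
A segment from $Dp+y$ to $Dp'+y'$ has length at least
$$D|p'-p|-\langle u,y\rangle-\langle-u,y'\rangle,\qquad u=\frac{p'-p}{|p'-p|}.\tag{4}$$

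**The satisfiable case.** Suppose that $P'$ has a Hamiltonian path of unit steps. In each city, use the minimizer of Lemma 5(b) for the directions of its predecessor and successor. At the two ends of the path, choose the missing direction arbitrarily.

Join these curves by segments. By Lemma 5(b), each joining segment exceeds the bound (4) by $O(1/N)$. We obtain a curve with
$$\mathcal J(\mathbf f)\le\Theta+O(1),$$
whose length lies between $(D-4)(N-1)$ and $O(N)$.

**The unsatisfiable case.** Take a minimizer of $\mathcal J$, again in the form of a polygonal line through nearest points. It passes within $1/\kappa$ of the centre of each city and within $1/M$ of each port atom. All the vertices belonging to city $p$ therefore lie in $Dp+\mathbf B(2)$.

Grouping consecutive vertices by city gives a walk through $P'$ of length $N-1+e$, with $e\ge cm$. Call a city *regular* if it is visited once, is not an end of the walk, and is joined by unit steps to two different neighbours. The walk has $O(e)$ repeated visits and non-unit steps. Thus there are $O(e+1)$ visits to cities that are not regular.

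Apply (4) to each joining segment, and assign its two inner products to the adjacent visits. A regular city contributes at least $\Phi-O(1/N)$. Any other visit contributes at least $-4$. With a constant $C$ independent of $D$ and $J$, we get
$$\min\mathcal J\ge D(N-1+e)+N\Phi-C(e+1).$$
For $D\ge2C+1$, this is at least $\Theta+cm-O(1)$.

**Using the solver.** Try every integer $L'$ between $(D-4)(N-1)$ and a large enough multiple of $N$. Translate one city to the origin, scale the plane by $L/L'$, and normalize $\nu$. If $K_0$ is large enough in terms of $L/R$, the data then lie in $\mathbf B(R)$.

The total mass of $\nu$ is $O(NJ^3)$. In the original units, the solver therefore returns a curve $\mathbf g$ of length at most $L'$ whose loss is optimal up to
$$O(\varepsilon N^3J^3)=O(\varepsilon m^6J^3).$$
Choose $\varepsilon$ to be a small constant times $m^{-5}J^{-3}$, so that this error is at most $cm/4$. Then the inequality
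$$L'+\ell(\mathbf g,\nu)\le\Theta+cm/2$$
holds for some $P'$ and $L'$ exactly when the formula is satisfiable. Since $J=O(\log m)$ and $m\le s(\log s)^{O(1)}$, Theorem 2 follows. ∎

### 4.5 Proof of the Corollary

For the upper bounds, apply Theorem 1(ii) with $\varepsilon=T^{-a}$, or with $\varepsilon=(\log\log T)^{15}/(\log T)^5$ for large $T$.

On i.i.d. data with law $\nu$, a uniformly chosen prediction of a learner has expected excess risk at most $\mathcal R_T/T$. This gives the upper bounds for estimation. It also shows that it suffices to prove the computational lower bounds for estimators.

Suppose that an estimator has expected excess risk at most $\varepsilon/2$ for every $\nu$. Run it on samples drawn from the input measure. By Markov's inequality, it is an $\varepsilon$-solver with probability at least $1/2$. Repeating the experiment and keeping the best curve makes the failure probability negligible. Theorem 2 then decides 3-SAT in randomized time:

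1. $\exp(s^{5b/a+o(1)})$ in the first case, where $T=O(\varepsilon^{-1/a})$;
2. $\exp(s^{5/c+o(1)})$ in the second case, where $\log T=O(\varepsilon^{-1/c})$;
3. $\mathrm{poly}(s)$ in the third case.

Each of these contradicts the corresponding assumption.

Finally, let $U$ be uniform on $\mathbf B(R)$. Let $\nu$ be the mixture of the law of $U$, with small weight $\alpha$, and a point mass at the origin. A centred circle, possibly of radius zero, has loss at least $\alpha\,\mathbb E|U|^2-\alpha^2R^2$. A fixed radial segment from the origin has loss $\alpha(\mathbb E|U|^2-c')$, with $c'>0$.

For small $\alpha$, an optimal curve $\mathbf f$ is therefore not rotation invariant. Some rotation $\mathbf f'$ of it is also optimal and has a different range. For $X\sim\nu$, the variable $\ell(\mathbf f,X)-\ell(\mathbf f',X)$ is then centred and nondegenerate.

On i.i.d. data, every learner has expected total loss at least $T\ell(\mathbf f,\nu)$. By the central limit theorem, the better of $\mathbf f$ and $\mathbf f'$ in hindsight has expected total loss $T\ell(\mathbf f,\nu)-\Omega(\sqrt T)$. Hence $\mathcal R_T=\Omega(\sqrt T)$. ∎

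## Bibliographie

[1] T. Hastie and W. Stuetzle (1989), *Principal curves*, Journal of the American Statistical Association, 84:502–516.

[2] B. Kégl, A. Krzyżak, T. Linder and K. Zeger (2000), *Learning and design of principal curves*, IEEE Transactions on Pattern Analysis and Machine Intelligence, 22:281–297.

[3] G. Biau and A. Fischer (2012), *Parameter selection for principal curves*, IEEE Transactions on Information Theory, 58(3).

[4] L. Li, B. Guedj and S. Loustau, *Courbes principales dans un contexte d'apprentissage en ligne*.

[5] B. Guedj and L. Li (2018), *Sequential learning of principal curves: summarizing data streams on the fly*, arXiv:1805.07418.

[6] S. Kirov and D. Slepčev (2015), *Multiple penalized principal curves: analysis and computation*, arXiv:1512.05010.

[7] A. N. Gorban and A. Y. Zinovyev (2008), *Principal graphs and manifolds*, arXiv:0809.0490.

[8] D. Marx and M. Pilipczuk (2015), *Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams*, European Symposium on Algorithms.

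[9] T. Bai, F. Fomin and X. Xu (2026), *Exact Euclidean k-means: faster in the plane, hard beyond it*, arXiv:2612.26377.

[10] S. Arora (1998), *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems*, Journal of the ACM, 45(5).

[11] S. Kakade, A. Kalai and K. Ligett (2009), *Playing games with approximation algorithms*, SIAM Journal on Computing, 39(3).

[12] E. Hazan, W. Hu, Y. Li and Z. Li (2018), *Online improper learning with an approximation oracle*, Advances in Neural Information Processing Systems.

[13] S. Kisfaludi-Bak, J. Nederlof and K. Węgrzycki (2021), *A Gap-ETH-tight approximation scheme for Euclidean TSP*, Foundations of Computer Science; full version arXiv:2011.03778.

[14] L. Aleksandrov, H. Djidjev, H. Guo and A. Maheshwari (2007), *Partitioning planar graphs with costs and weights*, ACM Journal of Experimental Algorithmics, 11.

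[15] H. Djidjev (2000), *Partitioning planar graphs with vertex costs: algorithms and applications*, Algorithmica, 28:51–75.

[16] N. Cesa-Bianchi and G. Lugosi (2006), *Prediction, Learning, and Games*, Cambridge University Press.

[17] I. Dinur (2007), *The PCP theorem by gap amplification*, Journal of the ACM, 54(3).

[18] E. Ben-Sasson and M. Sudan (2008), *Short PCPs with polylog query complexity*, SIAM Journal on Computing, 38(2).

[19] C. Papadimitriou and M. Yannakakis (1991), *Optimization, approximation, and complexity classes*, Journal of Computer and System Sciences, 43(3).

[20] M. de Berg, H. Bodlaender, S. Kisfaludi-Bak, D. Marx and T. van der Zanden (2020), *A framework for Exponential-Time-Hypothesis-tight algorithms and lower bounds in geometric intersection graphs*, SIAM Journal on Computing, 49(6).
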